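\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbb A}
\newcommand{\bW}{\mathbb W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\ba}{\bar\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Ergodic McKean-Vlasov Games: A Verification Criterion and Existence for Analytic Data under Strong Confinement}
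\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$-player nonzero-sum games with McKean-Vlasov dynamics and long-run average costs. The verification theorem of Song, Wang, Xu and Zhu assumes that the coupled Master equations have a classical solution and that its closed loop is ergodic. We prove both facts for a class of nonlinear games on $\R^d$ in which the diffusion may be controlled. The data must be analytic in the law and in the adjoint variables, in a weighted Fourier sense, and must be dominated by a linear confining drift and an additive noise. The solution is global on the Wasserstein space and is unique, up to additive constants, in an explicit ball. It yields an overtaking Nash equilibrium against all locally square integrable deviations. For general continuous coefficients with standard growth, we replace the convexity and invariant measure hypotheses of the verification theorem by a condition that is necessary and sufficient for convergent deviations. Examples show that the confinement condition cannot be dropped and that ergodicity alone does not determine the ergodic constants.
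\end{abstract}

\section{Introduction}\label{sec:intro}

In a McKean-Vlasov game, finitely many players steer a diffusion whose coefficients and costs depend on its own law. Feedback equilibria of such games are described by a system of Hamilton-Jacobi-Bellman (HJB) Master equations on the space of measures. Equilibria have been computed in linear-quadratic models \cite{MP18,LSY20} and in other models that admit an ansatz \cite{BDPT18}; see \cite{LL25} for discrete time. For the ergodic criterion, existence results are available when there is a single equation. They cover dissipative control problems \cite{BT23,FR25} and first-order equations on the torus, including some zero-sum games \cite{BZ26}. These works use viscosity solutions, for which nonzero-sum systems have no comparable theory.

The ergodic nonzero-sum problem was formulated by Song, Wang, Xu and Zhu \cite{SWXZ}, for two players in $\R^2$. Their main result, \cite[Theorem 1]{SWXZ}, starts from a classical solution $(v_i,c_i)_{i=1,2}$ of the Master equations. It assumes that the Hamiltonians are strictly convex, that the closed loop converges in law, and that its invariant measure $\mu^*_\infty$ is unique. It concludes that the associated feedback is a Nash equilibrium among convergent stationary Markov controls, with ergodic constants $c_i$ and relative values $v_i-v_i(\mu_\infty^*)$. The hypotheses are checked there in linear-quadratic examples only.

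The purpose of this paper is to derive these hypotheses from conditions on the data of a nonlinear game. A simple case is
\begin{equation}\label{eq:model}
dX_t=\Big(-\lambda X_t+\sum_{j=1}^N\alpha_{j,t}\Big)dt+dW_t\quad\text{in }\R^d,
\qquad \ell_i(\mu,x,a)=\tfrac12|a_i|^2+f_i(\mu,x),
\end{equation}
where $\ell_i$ is the running cost of player $i$. The functions $f_i$ may be unrelated to each other. They may be built, for instance, from terms such as $\int e^{-|x-y|^2}\mu(dy)$ and $\cos(\int y_1\,\mu(dy))$. We solve this game whenever
\begin{equation}\label{eq:modelcond}
4N^2d\sum_{i=1}^N\|f_i\|<\min\{\lambda^2\rho^2,\lambda/4\}.
\end{equation}
Here $\|\cdot\|$ is the Fourier norm of Section \ref{sec:algebra}, and $\rho\in(0,1]$ is a radius of analyticity in the mean. No convexity or monotonicity in $(\mu,x)$ is needed.

Our main result is Theorem \ref{thm:main}. It concerns games whose coefficients, evaluated at an equilibrium of the Hamiltonians, are power series of finite Fourier norm. Two explicit inequalities require a linear confining drift and an additive noise to dominate the remaining terms. We construct a classical solution on all of $\cP_2(\R^d)$, prove its uniqueness in a ball, and show that its closed loop is exponentially ergodic. The conclusions of \cite[Theorem 1]{SWXZ} then hold against all locally square integrable deviations, which need not be Markov, stationary or convergent. The solution is also the vanishing discount limit. Data of any size in this class are covered once the confinement is strong enough, provided the additive noise is also strong when the diffusion is not constant (Corollary \ref{cor:large}). We know of no earlier existence theorem for the ergodic nonzero-sum system beyond explicitly solvable models.

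The difficulty is that the law $\mu_t$ moves deterministically. The Master equations are therefore a first-order system in $\mu$ despite the noise, and such systems are typically ill-posed even in finite dimension \cite{BS04}. We replace the polynomials in $\mu$ of \cite{SWXZ} by power series in the characteristic function of $\mu$. The key step, Lemma \ref{lem:resolvent}, shows that in a suitable norm the Poisson equation gains exactly the derivatives that the nonlinearity loses. The gain comes from the confinement at low frequencies and from the noise at high frequencies.

We also strengthen the verification theorem itself, with no analyticity or confinement. Theorem \ref{thm:ver} contains \cite[Theorem 1]{SWXZ}. It replaces strict convexity and uniqueness of the invariant measure by a condition that is necessary and sufficient for convergent deviations. Finally, two examples mark the limits of the theory. In the first, the Master equations have no solution for generic costs when $\lambda\rho$ is small. The second concerns the suggestion in \cite[Section 4]{SWXZ} that ergodic stability singles out the constants $c_i$: in one game of their class, the constants of stable solutions fill a disc.

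Several ideas come from earlier work. Analytic feedback equilibria of finite-dimensional deterministic games were studied in \cite{Luk71,PC79}. Fixed points in Wiener algebras were used by Duchon and Robert \cite{DR88} and, for mean field game systems, by Ambrose \cite{Amb18}. Cecchin and Delarue \cite{CD22} use Fourier coefficients as coordinates on a space of measures. The criterion in Theorem \ref{thm:ver} is an analogue of bias optimality for controlled diffusions \cite{JH08}. Our nonexistence proof follows H\"ormander's method \cite{Hor60}, and our nonuniqueness example is an ergodic variant of the games with conflicting interests of Bressan and Priuli \cite{BP06}.

Section \ref{sec:general} sets up the game and proves the verification criterion. Section \ref{sec:exist} solves the Master equations. Section \ref{sec:examples} contains applications and counterexamples, and Section \ref{sec:conclusion} lists open questions.

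Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\ii=\sqrt{-1}$. The space $\cP_2=\cP_2(\R^d)$ carries the Wasserstein distance $\bW_2$, and convergence of measures always refers to this distance. We write $\mathcal L(X)$ for the law of $X$, and
\[
m(\mu)=\int x\,\mu(dx),\qquad M(\mu)=\int|x|^2\mu(dx),\qquad \hat\mu(k)=\int e^{\ii k\cdot x}\mu(dx).
\]
The letter $K$ denotes a finite constant that may change from line to line.

\section{The Ergodic Game in a General Setting}\label{sec:general}

\subsection{Problem Setup}

Player $i\in\{1,\dots,N\}$ acts in a closed subset $\bA_i$ of a Euclidean space, and $\bA=\prod_i\bA_i$. The state in $\R^d$ follows
\begin{equation}\label{eq:X}
dX_t=b(\mu_t,X_t,\alpha_t)dt+\sigma(\mu_t,X_t,\alpha_t)dW_t,\qquad \mu_t=\mathcal L(X_t),
\end{equation}
where $W$ is a Brownian motion of any finite dimension. The running cost $\ell_i(\mu,x,a)$ may depend on the actions of all players.

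\begin{assumption}\label{asm:growth}
The functions $b,\sigma,\ell_i$ are continuous on $\cP_2\times\R^d\times\bA$, and
$|b|^2+|\sigma|^2+|\ell_i|\le K(1+M(\mu)+|x|^2+|a|^2)$.
\end{assumption}

For $\vartheta\in\cP_2(\R^d\times\bA)$ with state marginal $\mu$, put $\langle f,\vartheta\rangle=\int f(\mu,x,a)\vartheta(dx,da)$. If $f$ is continuous and has the growth allowed for $\ell_i$, then $\langle f,\vartheta\rangle$ is continuous in $\vartheta$, by Skorokhod's representation and uniform integrability. Let
$L\varphi=b\cdot D\varphi+\frac12\tr(\sigma\sigma^\top D^2\varphi)$.

\begin{definition}
A \emph{play} is a Borel curve $\theta=(\theta_t)_{t\ge0}$ in $\cP_2(\R^d\times\bA)$, with locally integrable second moments, whose state marginals $\mu_t$ are continuous in $t$ and satisfy
\begin{equation}\label{eq:FP}
\int\varphi\,d\mu_T-\int\varphi\,d\mu_0=\int_0^T\langle L\varphi,\theta_t\rangle dt
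\end{equation}
for all $T$ and all $\varphi\in C^2(\R^d)$ with bounded Hessian. It is \emph{convergent} if $\theta_t$ converges as $t\to\infty$.
\end{definition}

We call a solution $(X,\alpha)$ of \eqref{eq:X} \emph{locally square integrable} if $\alpha$ is progressively measurable, each $\alpha_t$ is in $L^2$, and $\E[\sup_{t\le T}|X_t|^2+\int_0^T|\alpha_t|^2dt]<\infty$ for all $T$. By It\^o's formula, $\theta_t=\mathcal L(X_t,\alpha_t)$ is then a play. Plays also include relaxed controls.

Given a continuous feedback $\ba:\cP_2\times\R^d\to\bA$, let $\Theta_i$ be the set of $\vartheta$ under which $a_j=\ba_j(\mu,x)$ almost surely for every $j\ne i$. Define $\Theta$ by requiring this for every $j$. These sets are closed, because $\langle 1\wedge|a_j-\ba_j|,\vartheta\rangle$ is continuous. A play with values in $\Theta_i$ is an \emph{$i$-deviation}. A play with values in $\Theta$ is a \emph{closed-loop play}.

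As in \cite{SWXZ}, we consider the ergodic cost and, for given constants $c_i$, an auxiliary cost:
\[
\hat J_i(\theta)=\liminf_{T\to\infty}\frac1T\int_0^T\langle\ell_i,\theta_t\rangle dt,\qquad
J_i^T(\theta)=\int_0^T\big(\langle\ell_i,\theta_t\rangle-c_i\big)dt .
\]
We write $J_i(\theta)=\lim_{T\to\infty}J_i^T(\theta)$ when the limit exists in $(-\infty,\infty]$.

\subsection{Flat Derivatives and the Chain Rule}

\begin{definition}
A function $u:\cP_2\to\R$ belongs to $\cC$ if there is a continuous function $\frac{\delta u}{\delta\mu}(\mu,x)$, twice differentiable in $x$, with the following properties. The derivatives $\partial u:=D_x\frac{\delta u}{\delta\mu}$ and $\partial^2u:=D_{xx}\frac{\delta u}{\delta\mu}$ are jointly continuous, $\partial^2u$ is bounded, $|\partial u|^2\le K(1+M(\mu)+|x|^2)$, and
\[
u(\mu')-u(\mu)=\int_0^1\!\!\int\frac{\delta u}{\delta\mu}\big((1-\tau)\mu+\tau\mu',x\big)(\mu'-\mu)(dx)\,d\tau .
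\]
\end{definition}

Using an optimal coupling in this formula gives
\[
|u(\mu')-u(\mu)|\le K(1+M(\mu)+M(\mu'))^{1/2}\,\bW_2(\mu,\mu').
\]
Thus $u$ is continuous and $|u|\le K(1+M)$. In the same way, $u$ is Lipschitz if $\partial u$ is bounded. We need the usual chain rule \cite[Chapter 5]{CD18} in the following form.

\begin{lemma}\label{lem:chain}
Under Assumption \ref{asm:growth}, every $u\in\cC$ and every play satisfy
\[
u(\mu_T)-u(\mu_0)=\int_0^T\Big\langle b\cdot\partial u+\tfrac12\tr(\sigma\sigma^\top\partial^2u),\theta_t\Big\rangle dt .
\]
\end{lemma}

\begin{proof}
Take a partition $(t_n)$ of $[0,T]$ and put $\mu^{n,\tau}=(1-\tau)\mu_{t_n}+\tau\mu_{t_{n+1}}$. Applying \eqref{eq:FP} to $\varphi^{n,\tau}=\frac{\delta u}{\delta\mu}(\mu^{n,\tau},\cdot)$ gives
\[
u(\mu_T)-u(\mu_0)=\sum_n\int_0^1\!\!\int_{t_n}^{t_{n+1}}\langle L\varphi^{n,\tau},\theta_t\rangle\,dt\,d\tau .
\]
As the mesh tends to zero, $\bW_2(\mu^{n,\tau},\mu_t)\to0$ uniformly over $t\in[t_n,t_{n+1}]$, by convexity of $\bW_2^2$. Since $|L\varphi^{n,\tau}|\le K(1+|x|^2+|a|^2)$ along the play, dominated convergence applies.
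\end{proof}

\subsection{The Master equations}

Define $\cH_i(\mu,x,p,Q,a)=p\cdot b+\frac12\tr(Q\sigma\sigma^\top)+\ell_i$. For $v\in\cC^N$, let $\cH_i^v(\mu,x,a)$ be its value at $p=\partial v_i(\mu,x)$ and $Q=\partial^2v_i(\mu,x)$. The Master equations are
\begin{equation}\label{eq:HJB}
\begin{cases}
\displaystyle\int\cH_i^v\big(\mu,x,\ba(\mu,x)\big)\mu(dx)=c_i,\\[2ex]
\displaystyle\ba_i(\mu,x)\in\argmin_{a_i\in\bA_i}\cH_i^v\big(\mu,x,(a_i,\ba_{-i}(\mu,x))\big),
\end{cases}
\qquad i=1,\dots,N.
\end{equation}
A \emph{solution} is a triple $(v,c,\ba)$, with $v\in\cC^N$, $c\in\R^N$ and $\ba$ continuous, that satisfies \eqref{eq:HJB} for all $(\mu,x)$.

For a solution, the function $g_i(\vartheta)=\langle\cH_i^v,\vartheta\rangle-c_i$ is continuous. On $\Theta_i$ it satisfies
\begin{equation}\label{eq:gap}
g_i(\vartheta)=\int\big[\cH_i^v(\mu,x,a)-\cH_i^v(\mu,x,\ba(\mu,x))\big]\vartheta(dx,da)\ge0,
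\end{equation}
and it vanishes on $\Theta$. By Lemma \ref{lem:chain}, every play satisfies
\begin{equation}\label{eq:key}
J_i^T(\theta)=v_i(\mu_0)-v_i(\mu_T)+\int_0^Tg_i(\theta_t)\,dt .
\end{equation}

\subsection{The verification criterion}

Let $\mathcal M_i$ be the set of state marginals of constant $i$-deviations $\theta_t\equiv\vartheta$ with $\langle\ell_i,\vartheta\rangle=c_i$. These are the laws that player $i$ can maintain at the equilibrium cost. An \emph{invariant measure} of $\ba$ is the state marginal of a constant closed-loop play.

\begin{theorem}\label{thm:ver}
Let Assumption \ref{asm:growth} hold and let $(v,c,\ba)$ solve \eqref{eq:HJB}. Suppose that the state marginals $\mu_t^*$ of a closed-loop play $\theta^*$ converge to $\mu_\infty^*$. Put $V_i=v_i-v_i(\mu_\infty^*)$. Then the following hold for each $i$.
\begin{description}
\item[(i)] We have $\hat J_i(\theta^*)=c_i$ and $J_i(\theta^*)=V_i(\mu_0^*)$. Every $i$-deviation with $M(\mu_T)=o(T)$ satisfies $\hat J_i(\theta)\ge c_i$.
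\item[(ii)] The inequality $J_i(\theta)\ge V_i(\mu_0)$ holds for all convergent $i$-deviations, from all initial laws $\mu_0$, if and only if
\begin{equation}\label{eq:criterion}
v_i(\mu)\le v_i(\mu_\infty^*)\qquad\text{for all }\mu\in\mathcal M_i .
\end{equation}
\item[(iii)] Suppose that the minimizer of player $i$ in \eqref{eq:HJB} is always unique. Then $\mathcal M_i$ is the set of invariant measures of $\ba$. If, in addition, the state marginals of every closed-loop play converge to $\mu_\infty^*$, then $\limsup_{T\to\infty}J_i^T(\theta)\ge V_i(\mu_0)$ for every $i$-deviation with relatively compact range.
\end{description}
\end{theorem}

\begin{proof}
(i) This follows from \eqref{eq:gap}, \eqref{eq:key}, the continuity of $v_i$ and the bound $|v_i|\le K(1+M)$.

(ii) Assume \eqref{eq:criterion}. Let $\theta$ be an $i$-deviation with $\theta_t\to\vartheta$, and let $\mu$ be the state marginal of $\vartheta$. By \eqref{eq:key}, $J_i(\theta)$ exists and is at least $v_i(\mu_0)-v_i(\mu)$. If $g_i(\vartheta)>0$, then $J_i(\theta)=\infty$.

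Suppose instead that $g_i(\vartheta)=0$. Letting $t\to\infty$ in \eqref{eq:FP} written on $[t,t+1]$ gives $\langle L\varphi,\vartheta\rangle=0$. As $\Theta_i$ is closed, $\vartheta$ is a constant $i$-deviation. Identity \eqref{eq:key} for this constant play gives $\langle\ell_i,\vartheta\rangle=c_i$. Hence $\mu\in\mathcal M_i$, and $J_i(\theta)\ge V_i(\mu_0)$.

Conversely, the constant deviation attached to $\mu\in\mathcal M_i$ has $J_i=0$. The inequality then reads $0\ge V_i(\mu)$, which is \eqref{eq:criterion}.

(iii) By \eqref{eq:gap} and uniqueness of the minimizer, the zero set of $g_i$ in $\Theta_i$ is $\Theta$. For a constant play, $g_i(\vartheta)=\langle\ell_i,\vartheta\rangle-c_i$. This proves the first claim.

Now let $\theta$ take values in a compact set $\mathcal K\subset\Theta_i$. Since $v_i(\mu_T)$ is bounded, we may assume $\int_0^\infty g_i(\theta_t)dt<\infty$. By \eqref{eq:key}, it suffices to show that $\mu_\infty^*$ is a limit point of $\mu_T$ as $T\to\infty$.

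For $\varphi\in C_c^\infty$, the map $t\mapsto\int\varphi\,d\mu_t$ is Lipschitz. Such functions separate the points of the compact set of state marginals of $\mathcal K$, so $t\mapsto\mu_t$ is uniformly continuous. By the Arzel\`a-Ascoli theorem there are $T_n\to\infty$ such that $\mu_{T_n+t}\to\tilde\mu_t$ locally uniformly in $t$. Along a subsequence, $g_i(\theta_{T_n+t})\to0$ for almost every $t$. For such $t$, every limit point of $\theta_{T_n+t}$ lies in $\mathcal K\cap\Theta$ and has marginal $\tilde\mu_t$.

The marginal map is injective on the compact set $\mathcal K\cap\Theta$, hence a homeomorphism onto a closed set. So $\tilde\mu$ lifts to a continuous curve $\tilde\theta$ in $\mathcal K\cap\Theta$, and $\theta_{T_n+t}\to\tilde\theta_t$ for almost every $t$. By bounded convergence in \eqref{eq:FP}, $\tilde\theta$ is a closed-loop play. Therefore $\tilde\mu_t\to\mu_\infty^*$. Each $\tilde\mu_t$ is a limit point of $\mu_T$, and so is $\mu_\infty^*$.
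\end{proof}

\begin{remark}\label{rem:source}
Theorem \ref{thm:ver} contains \cite[Theorem 1]{SWXZ}, where controls are understood to be locally square integrable. In that theorem $\bA_i=\R$, the coefficients $b,\sigma$ are Lipschitz, $\ell_i$ does not depend on $a_{3-i}$, and $\cH_i$ is strictly convex in $a_i$ for all $(p,Q)$.

We first check that $\ba$ is automatically continuous. Replacing $(p,Q)$ by $t(p,Q)$ and letting $t\to\pm\infty$ shows that $b$ and $\sigma\sigma^\top$ are affine in each $a_i$. Being nonnegative, $\sigma\sigma^\top$ is then independent of $a$, so controlled diffusions are in fact excluded there. Being Lipschitz, $b$ has no term in $a_1a_2$. Thus $\ba_i(\mu,x)$ is the unique minimizer of a convex function of $a_i$ that is jointly continuous in $(\mu,x,a_i)$. Such a minimizer is continuous in $(\mu,x)$.

Next, the admissible deviations of \cite{SWXZ} are convergent plays. By the superposition principle \cite[Theorem 2.5]{Tre16}, a weakly continuous solution of a Fokker-Planck equation with integrable coefficients is the marginal flow of a solution of the martingale problem. Our invariant measures are therefore those of the closed-loop equation. If there is only one, (iii) gives $\mathcal M_i=\{\mu^*_\infty\}$, and \eqref{eq:criterion} is trivial.\hfill$\square$
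\end{remark}

\section{Solvability of the Master Equations}\label{sec:exist}

\subsection{Power series in the measure variable}\label{sec:algebra}

Fix $\rho\in(0,1]$. Let $\Omega$ be the disjoint union over $n\ge0$ of $\R^d\times(\R^d)^n$. For $\omega=(\xi;k_1,\dots,k_n)\in\Omega$, define
\begin{gather*}
e_\omega(\mu)=e^{\ii\xi\cdot m(\mu)}\prod_{j=1}^n\hat\mu(k_j),\qquad
\Lambda(\omega)=e^{\rho|\xi|}\prod_{j=1}^n(1+|k_j|),\\
|\omega|_1=|\xi|+\sum_j|k_j|,\qquad |\omega|_2=\sum_j|k_j|^2 .
\end{gather*}

\begin{definition}
The space $\fA$ consists of the functions
\[
f(\mu,x)=\int_{\R^d\times\Omega}e^{\ii k\cdot x}e_\omega(\mu)\,\pi(dk,d\omega),
\]
where $\pi$ is a complex Borel measure with $\int(1+|k|)\Lambda(\omega)\,d|\pi|<\infty$. The norm $\|f\|$ is the infimum of this last integral over all representations of $f$. We write $\fB$ for the closed subspace of functions that do not depend on $x$.
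\end{definition}

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item[(i)] $\fA$ is a Banach algebra, conjugation is an isometry of $\fA$, and $\sup|f|\le\|f\|$.
\item[(ii)] The average $[f](\mu)=\int f(\mu,x)\mu(dx)$ lies in $\fB$, and $\|[f]\|\le\|f\|$. Every $G\in\fB$ has representations $G=\int_\Omega e_\omega\,\pi(d\omega)$ with $\int\Lambda\,d|\pi|$ arbitrarily close to $\|G\|$.
\item[(iii)] Every $f\in\fA$ is Lipschitz on $\cP_2\times\R^d$. If $X,Y\in L^2$ have laws $\mu,\mu'$, then
\[
\|f(\mu,X)-f(\mu',Y)\|_{L^2}\le\rho^{-1}\|f\|\,\|X-Y\|_{L^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The uniform bound follows from $|e_\omega|\le1\le\Lambda(\omega)$. Hence $\fA$ is the quotient of a weighted space of measures by a closed subspace, and is complete. Multiplying two monomials adds their $k$'s, adds their $\xi$'s and concatenates their lists $(k_j)$. The weight is submultiplicative under this operation. Conjugation changes the sign of all frequencies.

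(ii) Averaging appends $k$ to the list $(k_j)$, which preserves the weight. For the second claim, use $G=[G]$.

(iii) We have
\[
|e^{\ii k\cdot x}e_\omega(\mu)-e^{\ii k\cdot y}e_\omega(\mu')|\le|k||x-y|+|\omega|_1\bW_2(\mu,\mu'),
\]
and $\rho(|k|+|\omega|_1)\le(1+|k|)\Lambda(\omega)$. Integrate against $|\pi|$ and use Minkowski's inequality.
\end{proof}

\begin{example}
The algebra contains every $\phi(x)$ in the Sobolev space $H^q(\R^d)$ with $q>d/2+1$, and every $\int\phi(x-y)\mu(dy)$ with $\phi\in H^q(\R^d)$ and $q>d/2+2$. Thus no analyticity in $x$ is required. It also contains $\int\phi(x,y_1,\dots,y_n)\mu^{\otimes n}(dy)$ for Schwartz or smooth periodic $\phi$, and trigonometric polynomials in $m(\mu)$. Finally, it contains every entire function of finitely many of its elements.\hfill$\square$
\end{example}

\subsection{The existence theorem}

\begin{assumption}\label{asm:conf}
The drift is $b=b_0+\beta$, where
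\[
b_0(\mu,x)=-A(x-m(\mu))-Bm(\mu),
\]
and the matrices $A,B$ satisfy $x\cdot Ax\ge\lambda|x|^2$ and $x\cdot Bx\ge\lambda|x|^2$ for some $\lambda>0$. The functions $\beta$ and $\sigma$ are Lipschitz in $a$, uniformly in $(\mu,x)$. A constant matrix $\sigma_0$ of the same size as $\sigma$ is fixed, with $\sigma_0\sigma_0^\top\ge2\nu I_d$ for some $\nu>0$. Moreover,
\[
\kappa:=\min\Big\{\lambda\rho,\ \min\big(\lambda,\sqrt{\lambda\nu/2}\big)-\rho|A-B|\Big\}>0 .
\]
\end{assumption}

The last inequality holds if $A=B$ or if $\rho$ is small.

Let $z=(p_j,Q_j)_{j\le N}$ collect the adjoint variables, with $p_j\in\R^d$ and $Q_j$ symmetric. Let $\mathcal Z_{R,R'}$ be the box in which all entries of the $p_j$ have modulus at most $R$ and all entries of the $Q_j$ have modulus at most $R'$. For a power series in these entries with real-valued coefficients in $\fA$, we set
\[
f=\sum_{I,J}f_{IJ}(\mu,x)\,p^IQ^J,\qquad \|f\|_{R,R'}=\sum_{I,J}\|f_{IJ}\|\,R^{|I|}R'^{|J|}.
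\]
The norm of a vector or matrix of such series is the sum of the norms of its entries.

\begin{definition}\label{def:regular}
The game is \emph{$(R,R')$-regular} if there are $\e>0$ and a bounded continuous map $\hat a:\cP_2\times\R^d\times\mathcal Z_{R,R'}\to\bA$ with two properties. First, for all $i$, $(\mu,x,z)$ and $a_i\in\bA_i$,
\begin{equation}\label{eq:static}
\cH_i\big(\mu,x,p_i,Q_i,(a_i,\hat a_{-i})\big)\ge\cH_i(\mu,x,p_i,Q_i,\hat a)+\e|a_i-\hat a_i|^2 .
\end{equation}
Second, the functions
\[
\hat\beta=\beta(\mu,x,\hat a),\qquad\hat\sigma=\sigma(\mu,x,\hat a)-\sigma_0,\qquad\hat\ell_i=\ell_i(\mu,x,\hat a)
\]
are power series with finite norm $\|\cdot\|_{R,R'}$.
\end{definition}

For a regular game, the reduced Hamiltonian $h=(h_1,\dots,h_N)$, given by
\[
h_i(\mu,x,z)=p_i\cdot\hat\beta+\tfrac12\tr\Big(Q_i\big[(\sigma_0+\hat\sigma)(\sigma_0+\hat\sigma)^\top-\sigma_0\sigma_0^\top\big]\Big)+\hat\ell_i ,
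\]
also has finite norm. We abbreviate $\|\cdot\|_s=\|\cdot\|_{s/\kappa,\,2s/\nu}$.

\begin{assumption}\label{asm:small}
For some $s>0$, the game is $(s/\kappa,2s/\nu)$-regular and
\begin{equation}\label{eq:small}
\|h\|_s<s,\qquad \lambda_*:=\lambda-\frac{\|\hat\beta\|_s}{\rho}-\frac{\|\hat\sigma\|_s^2}{2\rho^2}>0 .
\end{equation}
\end{assumption}

For $v\in\cC^N$, write $Z_v=(\partial v_j,\partial^2v_j)_{j\le N}$. Let $\cC_s$ be the set of $v\in\cC^N$ such that the entries of all $\partial v_j$ and $\partial^2v_j$ lie in $\fA$, with norms at most $s/\kappa$ and $2s/\nu$ respectively. A \emph{solution in $\cC_s$} is a solution with $v\in\cC_s$ and $\ba(\mu,x)=\hat a(\mu,x,Z_v(\mu,x))$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:growth}--\ref{asm:small} hold.
\begin{description}
\item[(i)] The Master equations \eqref{eq:HJB} have a solution $(v,c,\ba)$ in $\cC_s$. It is unique in $\cC_s$, up to adding constants to the $v_i$.
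\item[(ii)] Under the feedback $\ba$, equation \eqref{eq:X} has a unique strong solution for every $X_0\in L^2$. It has a unique invariant measure $\mu_\infty^*\in\cP_2$, and
\[
\bW_2(\mu_t^*,\mu_\infty^*)\le e^{-\lambda_*t}\,\bW_2(\mu_0,\mu_\infty^*).
\]
Its costs are $\hat J_i=c_i$ and $J_i=V_i(\mu_0):=v_i(\mu_0)-v_i(\mu_\infty^*)$.
\item[(iii)] Let $(X,\alpha)$ be any locally square integrable solution of \eqref{eq:X} with $\alpha_{j,t}=\ba_j(\mu_t,X_t)$ for $j\neq i$. Then $\hat J_i\ge c_i$, the limit $J_i$ exists, and
\[
J_i\ge V_i(\mu_0)+\e\,\E\int_0^\infty|\alpha_{i,t}-\ba_i(\mu_t,X_t)|^2dt .
\]
Thus $\ba$ is a Nash equilibrium for both criteria, from every initial law.
\item[(iv)] For each $r>0$, the discounted system, obtained by replacing $c_i$ in \eqref{eq:HJB} with $rv_i(\mu)$, has a unique solution $v^r$ in $\cC_s$. As $r\to0$, we have $rv^r(\mu)\to c$ for every $\mu$, and $Z_{v^r}\to Z_v$ uniformly.
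\end{description}
\end{theorem}

Parts (ii) and (iii) say that $\ba$ is an overtaking equilibrium: as $T\to\infty$, the cost of a deviation on $[0,T]$ minus the equilibrium cost on $[0,T]$ has a limit in $[0,\infty]$. Before the proof, we record that \eqref{eq:small} places no bound on the data when the confinement and the noise are strong.

\begin{corollary}\label{cor:large}
Let $W$ and $W'$ be independent Brownian motions, and consider
\[
dX_t=\big(-\lambda X_t+\beta(\mu_t,X_t,\alpha_t)\big)dt+\sigma_1(\mu_t,X_t,\alpha_t)dW_t+\sqrt{2\nu}\,dW_t'.
\]
Fix $\beta,\sigma_1,\ell_i$ satisfying Assumption \ref{asm:growth}, with $\beta,\sigma_1$ uniformly Lipschitz in $a$. Take $\sigma_0=(0,\sqrt{2\nu}I_d)$, and suppose that the game is $(R,R')$-regular for some $R,R'>0$ and $\rho\in(0,1]$. Then Theorem \ref{thm:main} applies whenever $\lambda$ and $\nu$ are large enough. If $\sigma_1=0$, it applies for every $\nu>0$ once $\lambda$ is large enough.
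\end{corollary}

\begin{proof}
None of $\hat a,\hat\beta,\hat\sigma,h$ depends on $(\lambda,\nu)$, and $\kappa=\min\{\lambda\rho,\sqrt{\lambda\nu/2}\}$. Take $s=1+\|h\|_{0,0}$. As $\lambda,\nu\to\infty$, both $s/\kappa$ and $2s/\nu$ tend to zero. Hence $\|h\|_s\to s-1$, while $\|\hat\beta\|_s$ and $\|\hat\sigma\|_s$ stay bounded. This gives \eqref{eq:small}. If $\sigma_1=0$, we may replace $\hat a$ by its value at $Q=0$. The series then do not involve $Q$, and only $s/\kappa\to0$ is needed.
\end{proof}

\subsubsection{The Poisson equation on the measure space}

Let $S_t\mu$ be the law at time $t$ of the solution of $dY_t=b_0(\mathcal L(Y_t),Y_t)dt+\sigma_0dW_t$ with $\mathcal L(Y_0)=\mu$. Explicitly,
\begin{equation}\label{eq:OU}
Y_t=e^{-tA}(Y_0-m(\mu))+e^{-tB}m(\mu)+\int_0^te^{-(t-\tau)A}\sigma_0\,dW_\tau .
\end{equation}
Splitting $X-Y$ into its mean and its centered part shows that
\begin{equation}\label{eq:diss}
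\E\big[(X-Y)\cdot\big(b_0(\mathcal L(X),X)-b_0(\mathcal L(Y),Y)\big)\big]\le-\lambda\,\E|X-Y|^2 .
\end{equation}
Hence $S_t$ contracts $\bW_2$ at rate $\lambda$. Its fixed point $\gamma$ is the centered Gaussian law with covariance $\int_0^\infty e^{-tA}\sigma_0\sigma_0^\top e^{-tA^\top}dt$. By Lemma \ref{lem:chain}, $\frac d{dt}u(S_t\mu)=\mathcal Gu(S_t\mu)$ for $u\in\cC$, where
\[
\mathcal Gu=\big[b_0\cdot\partial u+\tfrac12\tr(\sigma_0\sigma_0^\top\partial^2u)\big]
\]
and the brackets denote the average against $\mu$. For $G\in\fB$ and $r\ge0$, define
\[
\mathcal R_rG(\mu)=\int_0^\infty e^{-rt}\big(G(S_t\mu)-G(\gamma)\big)dt .
\]
The integral converges because $G$ is Lipschitz.

\begin{lemma}\label{lem:resolvent}
Let Assumption \ref{asm:conf} hold, let $G\in\fB$ be real-valued, and let $r\ge0$. Then $(u,c)=(\mathcal R_rG,G(\gamma))$ is the only pair in $\cC\times\R$ with
\begin{equation}\label{eq:poisson}
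ru-\mathcal Gu=G-c,\qquad u(\gamma)=0 .
\end{equation}
The entries of $\partial u$ and $\partial^2u$ lie in $\fA$, with norms at most $\|G\|/\kappa$ and $2\|G\|/\nu$ respectively. As $r\to0$, they converge in $\fA$ to the corresponding entries for $r=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the flow on frequencies.} By \eqref{eq:OU}, $e_\omega(S_t\mu)=E_t(\omega)\,e_{\omega(t)}(\mu)$, where
\begin{gather*}
k_j(t)=e^{-tA^\top}k_j,\qquad \xi(t)=e^{-tB^\top}\Big(\xi+\sum_jk_j\Big)-\sum_jk_j(t),\\
E_t(\omega)=\exp\Big(-\frac12\int_0^t\sum_j|\sigma_0^\top k_j(\tau)|^2d\tau\Big).
\end{gather*}
Thus $\dot k_j=-A^\top k_j$ and $\dot\xi=-B^\top\xi+(A-B)^\top\sum_jk_j$. The function $y(t)=E_t(\omega)\Lambda(\omega(t))$ is positive and locally Lipschitz. For almost every $t$,
\[
-\frac{\dot y}{y}\ge\lambda\rho|\xi|+\sum_j|k_j|\Big(\frac{\lambda}{1+|k_j|}+\frac\nu2|k_j|-\rho|A-B|\Big)+\frac\nu2\sum_j|k_j|^2,
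\]
with all frequencies evaluated at time $t$. Put $\delta=\min\{1,\sqrt{\nu/(2\lambda)}\}$. For $q\ge0$,
\[
\frac\lambda{1+q}\ge\frac{\lambda\delta}{1+\delta q}\ge\lambda\delta-\lambda\delta^2q\ge\min\big(\lambda,\sqrt{\lambda\nu/2}\big)-\frac\nu2q .
\]
Therefore $-\dot y\ge(\kappa|\omega(t)|_1+\frac\nu2|\omega(t)|_2)\,y$. Integrating in $t$ gives
\begin{equation}\label{eq:gain}
\int_0^\infty\Big(\kappa|\omega(t)|_1+\frac\nu2|\omega(t)|_2\Big)E_t(\omega)\Lambda(\omega(t))\,dt\le\Lambda(\omega).
\end{equation}
The constants in this estimate do not depend on the degree $n$.

\emph{Step 2: derivatives.} Let $\omega\setminus j$ be $\omega$ with $k_j$ deleted. A flat derivative of $e_\omega$ is
\[
\phi_\omega(\mu,x)=\ii\,\xi\cdot x\,e_\omega(\mu)+\sum_j(e^{\ii k_j\cdot x}-1)\,e_{\omega\setminus j}(\mu).
\]
It satisfies $|\phi_\omega|\le|\omega|_1|x|$, and
\[
D_x\phi_\omega=\ii\xi e_\omega+\sum_j\ii k_je^{\ii k_j\cdot x}e_{\omega\setminus j},\qquad
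D_{xx}\phi_\omega=-\sum_jk_jk_j^\top e^{\ii k_j\cdot x}e_{\omega\setminus j}.
\]
Every monomial in these two formulas has weight $\Lambda(\omega)$. In each entry, the moduli of the coefficients add up to at most $|\omega|_1$ and $|\omega|_2$ respectively.

Write $G=\int e_\omega\,\pi(d\omega)$ and $u=\mathcal R_rG$. By \eqref{eq:gain} and Fubini's theorem,
\[
\frac{\delta u}{\delta\mu}(\mu,x)=\int_\Omega\int_0^\infty e^{-rt}E_t(\omega)\,\phi_{\omega(t)}(\mu,x)\,dt\,\pi(d\omega)
\]
is a flat derivative of $u$. By \eqref{eq:gain} and dominated convergence, it is continuous and may be differentiated twice in $x$ under the integrals. The derivatives are bounded and jointly continuous, so $u\in\cC$.

The differentiated formulas represent the entries of $\partial u$ and $\partial^2u$ as integrals of monomials. Push these integrals forward to $\R^d\times\Omega$. By \eqref{eq:gain}, the resulting measures have weighted mass at most $\kappa^{-1}\int\Lambda\,d|\pi|$ and $2\nu^{-1}\int\Lambda\,d|\pi|$ respectively. Taking the infimum over $\pi$ proves the norm bounds. The same estimate with $1-e^{-rt}$ in place of $e^{-rt}$, and dominated convergence, prove the claim about $r\to0$.

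\emph{Step 3: the equation.} We have $u(S_\tau\mu)=e^{r\tau}\int_\tau^\infty e^{-rt}(G(S_t\mu)-G(\gamma))dt$. Differentiating at $\tau=0$ gives \eqref{eq:poisson}. Conversely, let $(u,c)$ solve \eqref{eq:poisson}. Since $\mathcal Gu(\gamma)=0$, we get $c=G(\gamma)$. Moreover,
\[
u(\mu)=e^{-rT}u(S_T\mu)+\int_0^Te^{-rt}\big(G(S_t\mu)-c\big)dt .
\]
Letting $T\to\infty$ gives $u=\mathcal R_rG$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: a fixed point.} Let $\mathbb B_t$ be the set of $G=(G_1,\dots,G_N)$ with real-valued $G_i\in\fB$ and $\|G\|_{\max}:=\max_i\|G_i\|\le t$. It is a complete metric space. By Lemma \ref{lem:resolvent}, $\mathcal R_r$ maps $\mathbb B_s$ into $\cC_s$. For $r\ge0$ and $G\in\mathbb B_s$, define
\[
\mathcal T_rG=\big[h(\cdot,\cdot,Z_{\mathcal R_rG})\big].
\]
The function $\Phi(t)=\|h\|_t$ is a power series with nonnegative coefficients that converges on $[0,s]$. By Lemmas \ref{lem:algebra} and \ref{lem:resolvent},
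\begin{equation}\label{eq:maj}
\|\mathcal T_rG\|_{\max}\le\Phi(\|G\|_{\max}),\qquad G\in\mathbb B_s .
\end{equation}
Changing the factors of each monomial $p^IQ^J$ one at a time, we also get
\[
\|\mathcal T_rG-\mathcal T_rG'\|_{\max}\le\Phi'(t)\|G-G'\|_{\max},\qquad G,G'\in\mathbb B_t,\quad t<s .
\]
Let $s_0=\max\{t\in[0,s]:\Phi(t)\ge t\}$. Since $\Phi(s)<s$, we have $s_0<s$ and $\Phi(s_0)=s_0$. By convexity,
\[
\Phi'(s_0)\le\frac{\Phi(s)-s_0}{s-s_0}<1 .
\]
Thus $\mathcal T_r$ is a contraction of $\mathbb B_{s_0}$. Call its fixed point $G^r$. By \eqref{eq:maj}, every fixed point in $\mathbb B_s$ lies in $\mathbb B_{s_0}$, so $G^r$ is the only one in $\mathbb B_s$.

\emph{Step 2: proof of (i).} Let $v\in\cC_s$ and $\ba=\hat a(\cdot,\cdot,Z_v)$. Then $\ba$ is continuous, and the second line of \eqref{eq:HJB} holds by \eqref{eq:static}. The first line reads
\[
\mathcal Gv+[h(\cdot,\cdot,Z_v)]=c .
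\]
By Lemma \ref{lem:resolvent}, it is solved by $v=\mathcal R_0G^0$ and $c=G^0(\gamma)$.

Conversely, take any solution in $\cC_s$ and put $G=[h(\cdot,\cdot,Z_v)]$. Then $\|G\|_{\max}\le\Phi(s)<s$. Lemma \ref{lem:resolvent} gives $v-v(\gamma)=\mathcal R_0G$ and $c=G(\gamma)$. Hence $G=\mathcal T_0G$, and $G=G^0$.

\emph{Step 3: proof of (ii).} The entries of $\hat\beta(\cdot,\cdot,Z_v)$ and $\hat\sigma(\cdot,\cdot,Z_v)$ lie in $\fA$, and their norms add up to at most $\|\hat\beta\|_s$ and $\|\hat\sigma\|_s$ respectively. By Lemma \ref{lem:algebra}(iii), the closed-loop coefficients are Lipschitz in $(\mu,x)$. A McKean-Vlasov equation with Lipschitz coefficients has a unique square integrable strong solution for each initial value in $L^2$ \cite[Theorem 4.21]{CD18}.

Let $X^*$ be such a solution. Let $(X,\alpha)$ be as in (iii), driven by the same Brownian motion. Put
\[
D_t=\|X_t-X_t^*\|_{L^2},\qquad \delta_t=\|\alpha_{i,t}-\ba_i(\mu_t,X_t)\|_{L^2},
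\]
and $L_1=\|\hat\beta\|_s/\rho$, $L_2=\|\hat\sigma\|_s/\rho$. We combine It\^o's formula with \eqref{eq:diss}, Lemma \ref{lem:algebra}(iii) and the Lipschitz continuity in $a$. For almost every $t$,
\begin{equation}\label{eq:couple}
\frac d{dt}D_t^2\le-2\lambda D_t^2+2D_t(L_1D_t+K\delta_t)+(L_2D_t+K\delta_t)^2 .
\end{equation}
If $X$ is a second closed-loop solution, then $\delta_t=0$ and $D_t\le e^{-\lambda_*t}D_0$. Coupling the initial laws optimally, we see that the closed-loop semigroup contracts the complete space $\cP_2$ at rate $\lambda_*$. It therefore has a unique fixed point $\mu_\infty^*$, with the stated rate of convergence. The costs are given by Theorem \ref{thm:ver}(i).

\emph{Step 4: proof of (iii).} Take $X_0^*=X_0$. Put $\theta_t=\mathcal L(X_t,\alpha_t)$ and $\Gamma_T=\int_0^Tg_i(\theta_t)dt$. By \eqref{eq:gap} and \eqref{eq:static}, $g_i(\theta_t)\ge\e\delta_t^2$. By Young's inequality, the right side of \eqref{eq:couple} is at most $-\lambda_*D_t^2+K\delta_t^2$. Hence
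\begin{equation}\label{eq:D}
D_T^2\le K\int_0^Te^{-\lambda_*(T-t)}g_i(\theta_t)\,dt\le K\Gamma_T .
\end{equation}
Since $\partial v_i$ is bounded, $v_i$ is Lipschitz. So \eqref{eq:key} yields
\[
\big|J_i^T(\theta)-\big(v_i(\mu_0)-v_i(\mu_T^*)+\Gamma_T\big)\big|\le KD_T .
\]
If $\Gamma_\infty<\infty$, the first bound in \eqref{eq:D} gives $D_T\to0$. If $\Gamma_\infty=\infty$, the second gives $D_T=o(\Gamma_T)$. In both cases,
\[
J_i^T(\theta)\to V_i(\mu_0)+\Gamma_\infty\ge V_i(\mu_0)+\e\int_0^\infty\delta_t^2\,dt .
\]
In particular $J_i^T(\theta)$ is bounded below, so $\hat J_i(\theta)\ge c_i$.

\emph{Step 5: proof of (iv).} In $\cC_s$, the discounted system reads $rv-\mathcal Gv=[h(\cdot,\cdot,Z_v)]$. Argue as in Step 2, applying Lemma \ref{lem:resolvent} with $u=v-v(\gamma)$ and $c=rv(\gamma)$. The only solution is $v^r=\mathcal R_rG^r+G^r(\gamma)/r$. By Step 1,
\[
\|G^r-G^0\|_{\max}\le\frac{\|\mathcal T_rG^0-\mathcal T_0G^0\|_{\max}}{1-\Phi'(s_0)} .
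\]
The right side tends to zero by the last assertion of Lemma \ref{lem:resolvent}. The same lemma then gives $Z_{v^r}\to Z_v$ in $\fA$, hence uniformly. Finally, $\mathcal R_rG^r(\mu)$ is bounded in $r$, so $rv^r(\mu)\to G^0(\gamma)=c$. \qed

\section{Applications and Counterexamples}\label{sec:examples}

\subsection{Nonlinear games with quadratic control costs}

\begin{example}
In the model \eqref{eq:model}, let the $f_i\in\fA$ be real-valued. Here $\nu=1/2$, $\kappa=\min\{\lambda\rho,\sqrt\lambda/2\}$ and $\hat a_i=-p_i$, so that
\[
h_i=f_i-\tfrac12|p_i|^2-\sum_{j\ne i}p_i\cdot p_j .
\]
Take $s=\kappa^2/(2N^2d)$. Then $\|h\|_s\le\sum_i\|f_i\|+s/2$ and $\|\hat\beta\|_s=Nds/\kappa\le\lambda\rho/2$. Hence Theorem \ref{thm:main} applies under \eqref{eq:modelcond}, with $\lambda_*\ge\lambda/2$.\hfill$\square$
\end{example}

\begin{example}
For a controlled diffusion, let $d=N$, $\bA_i=\R$, $\beta=a$, $\sigma_1=\diag(a)$ and $\ell_i=a_i^2+f_i$ with real-valued $f_i\in\fA$. The game is $(1,1)$-regular, with $\hat a_i=-(p_i)_i/(2+(Q_i)_{ii})$ and $\e=1/2$. Thus Corollary \ref{cor:large} applies.\hfill$\square$
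\end{example}

\begin{example}\label{ex:LQ}
The confinement may also be produced by the costs. Consider the dynamics $dX_t=\alpha_tdt+dW_t$ of \cite{SWXZ}, with $d=N$, $\bA_i=\R$ and
\[
\ell_i=x_i^2+r_ia_i^2+\eta_im_i(\mu)^2+f_i(\mu,x),\qquad r_i>0,\quad\eta_i\ge0 .
\]
Define $b_0$ using $A=\diag(r_i^{-1/2})$ and $B=\diag(\sqrt{(1+\eta_i)/r_i})$, and fix $\rho$ so that $\kappa>0$. Put
\[
v_i^0(\mu)=\sqrt{r_i}\int(x_i-m_i(\mu))^2\mu(dx)+\sqrt{r_i(1+\eta_i)}\,m_i(\mu)^2 .
\]
With $\tilde a=a-b_0(\mu,x)$, completing the square gives
\[
a\cdot\partial v_i^0+\tfrac12\tr\,\partial^2v_i^0+\ell_i=r_i\tilde a_i^2+f_i+\sqrt{r_i}+\big(x_i^2+\eta_im_i^2-r_ib_{0,i}^2\big).
\]
The last bracket does not depend on $a$ and has zero average against $\mu$.

Now consider the game with drift $b_0+\tilde a$ and costs $r_i\tilde a_i^2+f_i$. It has $\|h\|_s\le\sum_i\|f_i\|+Ks^2$ and $\|\hat\beta\|_s\le Ks$. So Theorem \ref{thm:main} gives a solution $(\tilde v,\tilde c,\tilde\alpha)$ for all real-valued $f_i$ that are small enough in $\fA$. Then $v_i^0+\tilde v_i$, $\sqrt{r_i}+\tilde c_i$ and $b_0+\tilde\alpha$ solve \eqref{eq:HJB} for the original game. The closed loop is the same, so it is exponentially ergodic, and Theorem \ref{thm:ver} applies with $\mathcal M_i=\{\mu_\infty^*\}$.\hfill$\square$
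\end{example}

\subsection{Nonexistence under weak confinement}

Let $N=d=2$ and $a_i=(u_i,w_i)\in\R^2$. With $A=B=\lambda\,\diag(1,2)$ and $\mathbf e=(1,2)^\top$, take
\[
b=-Bx+(u_1+u_2)\mathbf e,\qquad\sigma=\sigma_0=\sqrt{2\nu}\,I_2 .
\]
For a complex-valued $F\in\fB$, define
\begin{align*}
\ell_1&=\tfrac12(u_1+w_2)^2+\tfrac12(w_1-w_2-u_1-u_2)^2-\tfrac12(w_2-u_2)^2+w_2+u_2+\operatorname{Re}F(\mu),\\
\ell_2&=\tfrac12(u_2+w_1)^2+\tfrac12(w_2-w_1)^2-\tfrac12(w_1-u_1)^2-w_1-u_1+\operatorname{Im}F(\mu).
\end{align*}
These costs are designed to make the Master equations linear. Each depends on both actions, which our setting allows and that of \cite{SWXZ} does not.

\begin{proposition}\label{prop:non}
There is an absolute constant $\e_1>0$ such that the following hold for this game.
\begin{description}
\item[(i)] If $\min\{\lambda\rho,\sqrt{\lambda\nu/2}\}>6$, then Theorem \ref{thm:main} applies for every $F\in\fB$.
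\item[(ii)] If $\lambda\rho<\e_1$, then for every $\nu>0$ the set of $F$ for which \eqref{eq:HJB} has a solution is meager in $\fB$.
\item[(iii)] If \eqref{eq:HJB} has a solution, then it has one for every $c\in\R^2$.
\end{description}
\end{proposition}

Thus, for large $\nu$, our condition on $\lambda\rho$ is optimal in this game up to an absolute factor. Part (iii) shows that uniqueness in Theorem \ref{thm:main} does not extend from $\cC_s$ to $\cC^N$.

\begin{proof}
Put $q_i=\mathbf e\cdot p_i$. Each $\cH_i$ is a strongly convex quadratic function of $a_i$. The first-order conditions are equivalent to
\[
w_1-w_2=u_1+u_2,\qquad u_1+w_2=-q_1,\qquad w_1=w_2,\qquad u_2+w_1=-q_2 .
\]
Their only solution is $u_1=-u_2=(q_2-q_1)/2$ and $w_1=w_2=-(q_1+q_2)/2$. Hence $\hat\beta=0$, $h_1=\operatorname{Re}F-q_2$ and $h_2=\operatorname{Im}F+q_1$. Writing $v=v_1+\ii v_2$ and $c=c_1+\ii c_2$, we find that \eqref{eq:HJB} is equivalent to
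\begin{equation}\label{eq:linear}
\mathcal Gv+\ii\,[\mathbf e\cdot\partial v]+F=c .
\end{equation}
Since $\|h\|_s\le2\|F\|+6s/\kappa$ and $\lambda_*=\lambda$, part (i) follows by taking $s$ large. For $\zeta\in\mathbb C$, adding $\zeta\log(1+\ii\lambda m_1(\mu))$ to $v$ changes $c$ into $c-\lambda\zeta$. This proves (iii).

For (ii), suppose that \eqref{eq:linear} has a solution. Let $\gamma_y$ be the translate of $\gamma$ with mean $y/\lambda$, for $y\in\R^2$. Lemma \ref{lem:chain}, applied to translations, shows that $y\mapsto v(\gamma_y)$ is $C^1$ with gradient $\lambda^{-1}[\partial v](\gamma_y)$. Also, $S_t\gamma_y=\gamma_{e^{-tB}y}$. Therefore the $C^1$ function $U(y)=\lambda v(\gamma_y)+c\log(1+\ii y_1)$ solves
\begin{equation}\label{eq:P}
PU(y)=F(\gamma_y),\qquad P=(y_1-\ii)\partial_{y_1}+2(y_2-\ii)\partial_{y_2}.
\end{equation}

We now follow \cite{Hor60}. Let $\phi=2\log(1+\ii y_1)-\log(1+\ii y_2)$ and $\psi=\phi+\phi^2$. Then $P\phi=P\psi=0$, and
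\[
\psi(y)=\ii(2y_1-y_2)-\Xi(y)+O(|y|^3),\qquad \Xi(y)=3y_1^2-4y_1y_2+\tfrac32y_2^2 .
\]
The form $\Xi$ is positive definite. Choose $\chi\in C_c^\infty(\R^2)$, equal to $1$ near the origin, with $\operatorname{Re}\psi\le-\Xi/2$ on its support. There is an absolute constant $\delta>0$ such that $\operatorname{Re}\psi\le-\delta$ on the support of $D\chi$. For $\tau\ge1$, put
\[
\varphi_\tau=\frac{\chi\,e^{\tau\psi}}{(1+\ii y_1)(1+\ii y_2)},\qquad\text{so that}\qquad
(P+3)\varphi_\tau=\frac{(P\chi)\,e^{\tau\psi}}{(1+\ii y_1)(1+\ii y_2)}=O(e^{-\delta\tau}).
\]
Define bounded linear functionals on $\fB$ by $I_\tau(F)=e^{\delta\tau}\int F(\gamma_y)\varphi_\tau(y)\,dy$. The transpose of $P$ is $-(P+3)$. Hence \eqref{eq:P} and integration by parts give $\sup_\tau|I_\tau(F)|<\infty$ whenever \eqref{eq:HJB} is solvable.

On the other hand, $F_\tau(\mu)=\exp(-\ii\tau\lambda(2m_1(\mu)-m_2(\mu)))$ has $\|F_\tau\|\le e^{\sqrt5\lambda\rho\tau}$. Rescaling $y$ by $\sqrt\tau$ and using dominated convergence, we obtain
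\[
\tau e^{-\delta\tau}I_\tau(F_\tau)\to\int_{\R^2}e^{-\Xi(y)}dy>0 .
\]
So the norms of the $I_\tau$ are unbounded if $\lambda\rho<\e_1:=\delta/\sqrt5$. By the Banach-Steinhaus theorem, the set of $F$ with $\sup_\tau|I_\tau(F)|<\infty$ is then meager.
\end{proof}

\subsection{Ergodicity does not determine the constants}

Our last game belongs to the class of \cite{SWXZ}. Let $N=d=2$, $\bA_i=\R$, $\sigma=I_2$ and
\[
b=(-x_1+a_1+a_2,\,-x_2)^\top,\qquad \ell_1=\tfrac12a_1^2+x_1,\qquad\ell_2=\tfrac12a_2^2-x_1 .
\]

\begin{proposition}\label{prop:disc}
For every $c\in\R^2$ with $|c-(\frac12,\frac12)|\le\frac1{20}$, the Master equations of this game have a solution $(v,c,\ba)$ with $\partial v_i$ bounded and Lipschitz and $\partial^2v_i=0$. Its closed loop converges exponentially fast to a unique invariant measure.
\end{proposition}

\begin{proof}
We look for solutions of the form $v_1(\mu)=\int_0^{y}(1+q_1(t))dt$ and $v_2(\mu)=\int_0^{y}(-1+q_2(t))dt$, where $y=m_1(\mu)$. Then $\ba=(-1-q_1(y),\,1-q_2(y))$. Put $q=q_1+\ii q_2$ and $\zeta=c_1-\frac12+\ii(c_2-\frac12)$. The system \eqref{eq:HJB} becomes
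\[
(\ii-y)\,q=\zeta+\mathcal N(q),\qquad \mathcal N(q)=\tfrac12q_1^2+q_1q_2+\ii\big(\tfrac12q_2^2+q_1q_2\big).
\]
The real differential of $\mathcal N$ has operator norm at most $3|q|$, so $|\mathcal N(q)|\le\frac32|q|^2$. Since $|\ii-y|\ge1$, the map $q\mapsto(\zeta+\mathcal N(q))/(\ii-y)$ is a contraction of the disc $|q|\le\frac1{10}$, with constant $\frac3{10}$. Its fixed point $q(y)$ is smooth by the implicit function theorem. Differentiating the equation gives $|q'|\le|q|+\frac3{10}|q'|$, so $|q'|\le\frac17$.

The closed-loop drift is $-x-(q_1+q_2)(m_1(\mu))\,(1,0)^\top$, and $|(q_1+q_2)'|<\frac12$. Synchronous coupling shows that the closed loop contracts $\bW_2$ at rate $\frac12$.
\end{proof}

By Theorem \ref{thm:ver}, each of these solutions is a Nash equilibrium for both criteria against convergent deviations, with ergodic constants $c$.

\section{Conclusion}\label{sec:conclusion}

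For regular games that satisfy the confinement inequalities \eqref{eq:small}, we have derived the solvability of the Master equations and the ergodicity of the closed loop from the data. The resulting equilibrium withstands all locally square integrable deviations. Stability alone does not select the ergodic constants. In the class studied here, they are selected by the bound that defines $\cC_s$, and they agree with the vanishing discount limit.

Two questions remain open. First, Theorem \ref{thm:main} treats bounded nonlinearities around a linear drift. Example \ref{ex:LQ} reaches quadratic costs only because each player's quadratic term involves that player's own coordinate. With the full cost $|x|^2$ of \cite{SWXZ}, the coupling between the players has unbounded coefficients, and our existence theorem does not cover its nonlinear perturbations. Second, Proposition \ref{prop:non} shows that a lower bound on $\lambda\rho$ is needed in general. We do not know the best condition when each cost depends only on the player's own action, nor the best condition on $\nu$.

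\end{document}
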